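# The Optimal Ratio on Every Run: Zero-Error Maximization of Monotone Submodular Functions in Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone submodular function on $n$ elements subject to a cardinality constraint $k$. Published linear-time algorithms lose an $\varepsilon$ from the optimal ratio $1-1/e$, and it was recently shown that deterministic algorithms need $\Omega(n^{4/3})$ queries to avoid this loss. We give an algorithm that attains $1-1/e$ **on every run**, together with a certificate of this fact, in $O(n)$ expected time and $O(k)$ memory. Randomness affects the running time but never the guarantee. To our knowledge, the best previous bound for this guarantee was the $O(nk)$ of the greedy algorithm. We also show that certainty costs at least $n-2k$ queries. In contrast, $0.99n$ queries suffice for ratio $1-1/e-o(1)$ with high probability whenever $\log n\ll k\ll n$.

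## 1 Introduction

**Table 1.** Query complexity of SMCC.

| Reference | Ratio | Ratio holds | Queries |
|---|---|---|---|
| Greedy [15] | $1-1/e$ | always | $O(nk)$ |
| QuickStream [9] | $\to(1-1/e)/2$ | always | $n+1$ |
| QS+BR [9]; Li et al. [11] | $1-1/e-\varepsilon$ | always | $O(n/\varepsilon)$ |
| Stochastic greedy [13] | $1-1/e-\varepsilon$ | in expectation | $n\ln(1/\varepsilon)+O(k)$ |
| Stochastic greedy, see [8] | $1-1/e$ | in expectation | $O(n\log k)$ |
| **SureGreedy** (Theorem 1) | $1-1/e$ | always | $O(n)$ expected |
| **Pace** (Theorem 2), $\log n\ll k\ll n$ | $1-1/e-o(1)$ | with high probability | $0.99n$ |

Let $\mathcal U$ be a ground set of size $n$ and let $f:2^{\mathcal U}\to\mathbb R_{\ge0}$. Write $f(C\mid A)=f(A\cup C)-f(A)$. The function $f$ is *monotone* if these gains are nonnegative, and *submodular* if $f(a\mid A)\ge f(a\mid B)$ whenever $A\subseteq B$ and $a\notin B$. Given such an $f$ and $k\le n$, the problem SMCC asks for a set of at most $k$ elements with the largest value, denoted OPT. As in [9], the function is given by a value oracle, and time counts queries and arithmetic operations. Drawing a random number also takes unit time.

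The greedy algorithm has ratio $1-1/e$ [15], and no better constant is possible with polynomially many queries [14]. Sampling makes the greedy algorithm fast [13], but the ratio then holds only in expectation. Kuhnle [9] pointed out that this does not serve a user who must rely on the solution actually returned. He gave a deterministic algorithm with ratio $1-1/e-\varepsilon$ and $O(n/\varepsilon)$ queries, as did Li et al. [11] independently. Jiang et al. [8] have since shown that this $\varepsilon$ cannot be removed: a deterministic algorithm with ratio $1-1/e$ needs $\Omega(n^{4/3})$ queries.

A reliable solution does not require a deterministic algorithm, however. Call an algorithm *zero-error* if its output meets the stated ratio for every outcome of its random choices. Is there a zero-error algorithm with the optimal ratio and linear time? A guarantee in expectation does not settle this. Since OPT is unknown, the algorithm must also prove that a given run has succeeded.

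**Contributions.**

- We answer the question affirmatively with the algorithm SureGreedy (Section 2).

  **Theorem 1.** *There is a randomized algorithm for SMCC whose output $S$ always satisfies $f(S)\ge(1-1/e)\mathrm{OPT}$. It also returns a certificate from which this inequality can be verified deterministically with $n+O(1)$ queries. It uses $O(k)$ memory. Its time and query complexity are $O(n)$ in expectation, and $O(n\log(1/\delta))$ with probability $1-\delta$, for every $\delta\le1/2$. All hidden constants are absolute.*

  With the lower bound of [8], this separates the deterministic and zero-error complexities of SMCC by a polynomial factor. The algorithm can also be run in $O(1)$ expected random-order passes (Section 2.1).

- The block queries of [9] give ratio about $1/(4c)$ with about $n/c$ queries. We show that blocks also allow essentially the optimal ratio with fewer than $n$ queries (Section 3).

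  **Theorem 2.** *There is a randomized algorithm for SMCC that makes at most $0.99n$ queries and, for every $\delta\le1/2$, returns with probability at least $1-\delta$ a set of value at least*
  $$\Big(1-\frac1e-O\Big(\sqrt{\frac{\log(1/\delta)}{k}}+\frac kn\Big)\Big)\mathrm{OPT}.$$

- The two results cannot be merged, and Theorem 1 is optimal up to a constant factor for $k\le n/3$ (Section 2.2).

  **Theorem 3.** *Every zero-error algorithm for SMCC with ratio greater than $1/2$ makes, with probability one, at least $n-2k$ queries on the function $f(S)=|S|$.*

The lower bound in [9] shows that $n$ queries are needed to exceed ratio $1/2$ with probability above $1-1/n$; the hard instance has $k=1$. For $\log n\ll k\ll n$, Theorems 2 and 3 show that this barrier persists asymptotically for zero-error algorithms and fails for high-probability ones.

The hidden constants in Theorems 1 and 2 are large. We have not optimized them, and we make no empirical claims.

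### 1.1 Related Work

**Fast Approximation Algorithms.** Our first algorithm builds on stochastic greedy [13, 6], which adds the best element of a random batch at each step. With batches of size $O((n/k)\log k)$, it reaches $1-1/e$ in expectation [8]. We choose the number of batches adaptively, by a doubling and halving rule like those used for step sizes in convex optimization [16]. Our second algorithm combines the blocks of [9] with a price that tracks the consumption of the budget, as in online stochastic allocation [1]. The observation that a greedy algorithm benefits from picking optimal elements goes back at least to Conforti and Cornuéjols [5].

**Certificates.** Our certificate is the classical upper bound on OPT by the $k$ largest marginal gains [15]. Leskovec et al. [10] used it to assess solutions, and Balkanski et al. [3] developed stronger bounds. Evaluating it at every prefix of a greedy solution costs $\Theta(nk)$ queries. We show how to build a solution, and select one of its prefixes, so that a constant expected number of evaluations suffices.

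**Lower Bounds.** Any constant ratio requires $\Omega(n/k)$ queries [9, 11]. Peng and Rubinstein [17] raised this to $\widetilde\Omega(n)$ for $k=o(n)$.

## 2 The SureGreedy Algorithm

Throughout the paper we assume $f(\emptyset)=0$, since a ratio for $f-f(\emptyset)$ implies the same ratio for $f$. We write $x_+=\max\{x,0\}$.

Define the *score* of an element $a$ at a set $A$ by
$$s_A(a)=f(A)+k\,f(a\mid A),$$
and let $\mathrm{UB}(A)$ be the average of the $k$ largest scores at $A$. If $O$ is an optimal solution, then
$$\mathrm{OPT}\le f(A)+\sum_{o\in O}f(o\mid A)\le \mathrm{UB}(A).\tag{1}$$

Put
$$\alpha_k=1-(1-1/k)^k,\qquad \alpha=\alpha_k-\frac1{6k}.$$
Comparing the power series of the logarithms gives $(1-1/k)^k\le e^{-1}(1-1/(2k))$, so $\alpha>1-1/e$. A *certificate* for $S$ is a set $A$ with $f(S)\ge\alpha\,\mathrm{UB}(A)$.

Fix $\eta=10^{-6}$ and $r=\lfloor\eta k\rfloor$. If $r<28$, then $k$ is bounded by a constant and we run the standard greedy algorithm. By identity (3) below, one of its prefixes is a certificate. So assume $r\ge28$.

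A *batch* $C$ consists of $\lceil28n/r\rceil$ independent uniform elements. It misses a given set of size $r$ with probability at most $e^{-28}<\eta^2$, and its first element in that set is uniform. Hence, for every set $R$ of size $r$ and every function $\varphi\ge0$,
$$\mathbb E\Big[\max_{a\in C}\varphi(a)\Big]\ge\frac{1-\eta^2}{r}\sum_{a\in R}\varphi(a).\tag{2}$$

Let $a_1$ be a best singleton, and put $M=f(\{a_1\})$ and $L=kM$. If $M=0$, we return $\emptyset$.

**Algorithm 1: Chain**

1. Set $A_0=\emptyset$, $A_1=\{a_1\}$, $x_1=L$, $u_1=0$, $d_2=M$.
2. For $i=2,\dots,k$:
   - For $j=1,2,\dots$, draw a batch and compute its scores at $A_{i-1}$. Let $a_i$ be the best element drawn so far in step $i$, and let $x_i$ be its score. Stop at the first $j$ with $x_i\ge x_{i-1}-2^jd_i$, and call this index $J_i$.
   - Set $A_i=A_{i-1}\cup\{a_i\}$, $\;u_i=(2^{J_i}-2)d_i/4$, and $\;d_{i+1}=(d_i+M)/2+u_i$.

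**Algorithm 2: SureGreedy**

1. Compute $a_1$ and $M$, and set $S=\emptyset$.
2. Repeat the following round:
   - Set $v=f(S)/\alpha$ and run Chain.
   - If $f(A_k)>f(S)$, set $S=A_k$.
   - Otherwise, draw $i\in\{1,\dots,k\}$ with probability proportional to $b_i=(v-x_i)_++\eta u_i$. If $\mathrm{UB}(A_{i-1})\le v$, return $S$ with the certificate $A_{i-1}$.

On a tight instance of the greedy algorithm, the score is the same at every step. Chain therefore treats a falling score as a sign of an unlucky batch and draws again. Its tolerance $d_i$ widens when it has to wait, which keeps the total number of batches at $O(k)$.

When a chain fails to improve $S$, the number $b_i$ measures how much step $i$ is to blame. We show that, with constant probability, most of the blame falls on steps that start from a certificate. Chain does not depend on $v$, so the rounds produce independent, identically distributed chains, and improvements quickly become rare.

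**Proof of Theorem 1.** By (1), any returned set satisfies $f(S)=\alpha v\ge\alpha\,\mathrm{OPT}$. It remains to bound the resources. We begin with facts that hold for every run of Chain.

**Lemma 1.** *Chain draws at most $3k$ batches. Moreover, $0\le x_i\le2L$ and $0\le u_i\le L$ for all $i$, and*
$$\sum_{i=2}^kd_i\le L+2\sum_{i=2}^k u_i.$$

*Proof.* Every marginal gain is at most $M$, so all scores lie in $[0,2L]$. Step $i$ therefore ends, at the latest, when $2^jd_i\ge2L$. Thus either $J_i=1$ or $2^{J_i}d_i<4L$, and in both cases $u_i\le L$. Since
$$d_{i+1}=2^{J_i-2}d_i+M/2,$$
induction gives $M\le d_i\le2L$. The same formula yields
$$\sum_{i=2}^k(J_i-2)\le\log_2(d_{k+1}/d_2)\le\log_2(2k),$$
which bounds the number of batches. Finally, $d_{k+1}\ge d_2$, so
$$\sum_{i=2}^kd_i\le\sum_{i=2}^kd_{i+1}\le\frac12\sum_{i=2}^kd_i+\frac L2+\sum_{i=2}^k u_i.\qquad\square$$

Thus Chain takes $O(n)$ time and, reading each batch one element at a time, $O(k)$ memory. The same bounds hold for computing UB: keep a buffer of scores, and use linear-time selection to retain the best $k$ whenever it holds $2k$. Hence it suffices to bound the number of rounds.

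Fix a round and condition on all earlier rounds. Then $v$ is a fixed number, and $v\le L/\alpha<1.6L$. Define
$$g_i=(x_i-v)_+,\qquad h_i=(v-x_i)_+,$$
$$G=\sum_{i=1}^k g_i,\qquad H=\sum_{i=1}^k h_i,\qquad W=\sum_{i=1}^k b_i=H+\eta\sum_{i=1}^k u_i.$$
First we show that a chain which fails to improve $S$ carries a large total blame. In particular, $W>0$, so the draw in Algorithm 2 is well defined.

**Lemma 2.** *If $f(A_k)\le\alpha v$, then $G\le3W$ and $L\le6W$.*

*Proof.* By the definition of the score, $f(A_i)=(1-1/k)f(A_{i-1})+x_i/k$. Hence
$$f(A_k)=\sum_{i=1}^kw_ix_i,\qquad w_i=\frac1k\Big(1-\frac1k\Big)^{k-i},\qquad\sum_{i=1}^k w_i=\alpha_k.\tag{3}$$
As $1/(3k)\le w_i\le1/k$, we obtain
$$\frac Hk-\frac G{3k}\ge\sum_i w_i(v-x_i)=\alpha_kv-f(A_k)\ge\frac v{6k}.$$
So $6W\ge6H\ge2G+v$. Finally, $G+v\ge g_1+v\ge x_1=L$. $\square$

Call step $i$ *open* if $\mathrm{UB}(A_{i-1})>v$. These are the steps at which the test in Algorithm 2 would fail. Whether a step is open is determined before it begins. If step 1 is open, then $v<\mathrm{UB}(\emptyset)\le L$, so $b_1=0$.

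Next we show that the other open steps receive little blame. A bar, as in $\bar g_i$, denotes expectation conditioned on the history before step $i$.

**Lemma 3.** *If step $i\ge2$ is open, then*
$$\bar b_i\le3\eta\,\bar g_i+\eta\,g_{i-1}+4\eta^2(h_{i-1}+d_i).$$

*Proof.* Write $s=s_{A_{i-1}}$. Let $R$ consist of $r$ elements of highest score, and let $\lambda=(v-\min_{a\in R}s(a))_+$. We claim that
$$\lambda\le2\eta\,\bar g_i.\tag{4}$$
Suppose $\lambda>0$. The elements of ranks $r+1,\dots,k$ have score at most $v-\lambda$, while the top $k$ scores average more than $v$. Therefore $\sum_{a\in R}(s(a)-v)_+\ge(k-r)\lambda$. Applying (2) to the first batch gives
$$\bar g_i\ge(1-\eta^2)\frac{k-r}{r}\lambda\ge\frac{\lambda}{2\eta},$$
which proves (4).

Let $F$ be the number of batches in step $i$ that precede the first batch meeting $R$, with $F=J_i$ if none meets $R$. Applying (2) to the indicator of $R$ gives $\Pr[F\ge j]\le\eta^{2j}$. Put $Y=2^F$ if $F\ge1$, and $Y=0$ otherwise. Then
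$$\bar Y\le\sum_{j\ge1}(2\eta^2)^j\le3\eta^2.$$

If some batch meets $R$, then $h_i\le\lambda$. Otherwise $F=J_i\ge1$, and the stopping rule gives $h_i\le h_{i-1}+2^Fd_i$. In both cases,
$$h_i\le\lambda+Y(h_{i-1}+d_i).$$

If $J_i\le F+1$, then $u_i\le Yd_i$. If $J_i\ge F+2$, then the stopping test failed after batch $J_i-1$, although a score of at least $v-\lambda$ had been seen. This implies $u_i\le2^{J_i-1}d_i<x_{i-1}-v+\lambda$. In both cases,
$$u_i\le g_{i-1}+\lambda+Yd_i.$$

Together these bounds give
$$b_i\le(1+\eta)\lambda+\eta g_{i-1}+(1+\eta)Y(h_{i-1}+d_i).$$
Taking expectations and applying (4) proves the lemma. $\square$

To pass from conditional expectations to the actual run, we use the inequality of Dubins and Savage [7]. If $(X_i)$ is a finite adapted sequence with conditional means $\bar X_i$ and conditional variances $V_i$, then for all $p,q>0$,
$$\Pr\Big[\sum_i(X_i-\bar X_i)\ge p+q\sum_iV_i\Big]\le\frac1{1+pq}.\tag{5}$$

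**Lemma 4.** *With probability at least $1/4$, the round improves $S$ or finds a certificate.*

*Proof.* Let $B$ be the sum of $b_i$ over the open steps, and let $B'$ be the sum of $\bar b_i$ over the open steps. Both $g_i$ and $b_i$ lie in $[0,2L]$, so the conditional variance of each is at most $2L$ times its conditional mean.

Apply (5) to $X_i=-g_i$ with $p=12L$ and $q=1/(4L)$. Apply it again to $X_i=b_i\mathbf 1[i\text{ is open}]$ with $p=L/24$ and $q=72/L$. In both cases $pq=3$. Thus, with probability at least $1/2$, both
$$\sum_i\bar g_i\le2G+24L\qquad\text{and}\qquad B\le\frac L{24}+145B'.\tag{6}$$

Suppose that (6) holds and that the round does not improve $S$. Then $f(A_k)\le\alpha v$, and
$$\begin{aligned}
B'&\overset{(a)}{\le}3\eta(2G+24L)+\eta G+4\eta^2\Big(H+L+2\sum_iu_i\Big)\\
&\overset{(b)}{\le}\eta\,(7G+73L+8W)\\
&\overset{(c)}{\le}467\,\eta W.
\end{aligned}$$
Here (a) uses Lemmas 1 and 3 together with (6), (b) uses the definition of $W$, and (c) uses Lemma 2. By (6) and Lemma 2 again,
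$$B\le W/4+145\cdot467\,\eta W<W/2.$$
So with probability at least $1/2$ the drawn step is not open, and its test succeeds. $\square$

To finish, imagine running $T$ rounds without halting. By Lemma 4, the number of rounds that improve $S$ or find a certificate dominates a binomial variable with parameters $T$ and $1/4$. By Hoeffding's inequality, this number is below $T/8$ with probability at most $e^{-T/32}$.

The values $f(A_k)$ in different rounds are i.i.d., and each improvement is a strict record of this sequence. Break ties by independent uniform labels, which can only add records. The record events are then independent, with probabilities $1,1/2,\dots,1/T$. Their number $Z$ satisfies $\mathbb E[2^Z]=\prod_{t\le T}(1+1/t)=T+1$. Consequently,
$$\Pr[\text{no certificate in }T\text{ rounds}]\le e^{-T/32}+(T+1)2^{-T/8}.$$
Both time bounds follow. $\blacksquare$

### 2.1 Streaming Implementation

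The batches can be taken from a shuffled stream, using the random windows of [2, 12].

**Corollary 1.** *Suppose $n$ is known and each pass presents $\mathcal U$ in a fresh, uniformly random order. Then SMCC has a zero-error streaming algorithm with ratio $1-1/e$ and $O(k)$ memory that uses $O(1)$ passes and $O(n)$ queries in expectation.*

*Proof.* Computing $M$ or a value of UB takes one pass. Begin each call to Chain with a new pass. Cut each of its passes into $\ell=\lfloor r/28\rfloor$ consecutive windows with multinomially distributed lengths, so that the elements fall into independent uniform windows.

The *winner* of a nonempty window is its element of highest current score, with ties broken in a fixed order. A batch now consists of the next window, the element $a_1$, and each earlier winner of the pass independently with probability $1/\ell$.

Take as the history the winners of the previous windows and the coins used to offer winners again. This determines the state of Chain. Given the history, the elements that have not won in this pass lie in independent windows. Each is uniform over all windows except the earlier ones that it would have won. Hence all elements enter the next batch independently, each with probability at least $1/\ell$.

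Lowering these probabilities to exactly $1/\ell$ can only decrease the left side of (2). Inequality (2) then follows from symmetry and $(1-1/\ell)^r\le e^{-28}$. This is the only property of batches that Lemmas 3 and 4 use. Each call to Chain takes at most $\lceil3k/\ell\rceil=O(1)$ passes, makes $O(n)$ queries in expectation, and stores at most $\ell$ winners at a time. $\square$

### 2.2 Lower Bound for Zero-Error Algorithms

We use a standard extreme-point argument, as in [4].

**Proof of Theorem 3.** Suppose that on $f(S)=|S|$ the algorithm halts after at most $n-2k-1$ queries with positive probability. There are finitely many such transcripts, so one of them, with output $S$, has positive probability.

Let $V\subseteq\mathbb R^{\mathcal U}$ be the space orthogonal to the indicator vectors of $S$ and of the queried sets. Then $\dim V\ge2k$, so a vertex $x$ of the polytope $V\cap[-1,1]^{\mathcal U}$ has at least $2k$ coordinates equal to $\pm1$. After replacing $x$ by $-x$ if necessary, at least $k$ of them equal $1$.

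The function $f'(A)=\sum_{a\in A}(1+x_a)$ is nonnegative, monotone and submodular. It produces the same transcript with the same probability. Its optimum is $2k$, whereas $f'(S)=|S|\le k$. This contradicts the assumed ratio. $\blacksquare$

## 3 Block Sampling for Ratio $1-1/e-o(1)$ in Fewer Than $n$ Queries

The algorithm Pace samples random blocks and accepts a block if its gain per element is at least a price $\tau$. The price rises when the budget is being spent ahead of a clock $t$, and falls otherwise.

With single elements only, the analysis below would need $n$ samples. The saving has two sources. An optimal element of large gain can be detected inside a block. An optimal element of moderate gain is worth more than that gain, because accepting it leaves fewer optimal elements to account for the remaining value.

We use one result of Kuhnle [9, Theorem 1]. For each integer $c\ge1$, the deterministic algorithm QuickStream$_c$, with accuracy parameter $1/(20c)$, finds a feasible set of value at least $\mathrm{OPT}/(5c)$ using $\lceil n/c\rceil+c$ queries.

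We may assume that $k$ exceeds a large constant and that $k\le n/2$. Otherwise the guarantee of Theorem 2 is vacuous and we return $\emptyset$.

**Algorithm 3: Pace**

1. Let $c=1000$, and let $\Gamma$ be the value found by QuickStream$_c$. If $\Gamma=0$, return $\emptyset$. Set $\mu=5c^2\Gamma/k$ and $S=\emptyset$.
2. Partition $\mathcal U$ into $\lceil n/c\rceil$ blocks of size at most $c$. Add each block $C$ in turn to $S$ if $f(C\mid S)\ge\mu$. Return $S$ as soon as $|S|>k-c$.
3. Set $N=t=|S|$. While $N\le k-8$:
   - Set $\kappa=(k-t)/(8k)$, $\;\tau=\mu(N-t)_+/\sqrt k$, and
   $$\rho_1=\frac1{1+\kappa},\qquad\rho_2=\frac{\kappa}{2(1+\kappa)},\qquad\rho_8=\frac1{64},\qquad\rho=\rho_1+\rho_2+\rho_8.$$
   - Draw $j\in\{1,2,8\}$ with probability $\rho_j/\rho$. Let $C$ consist of $j$ independent uniform elements.
   - If $f(C\mid S)\ge j\tau$, add $C$ to $S$ and increase $N$ by $j$.
   - Increase $t$ by $k/(\rho n)$.
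4. Return $S$.

**Proof of Theorem 2.** The output is feasible, and $c\,\mathrm{OPT}/k\le\mu=O(\mathrm{OPT}/k)$. Line 2 therefore maintains $f(S)\ge|S|\,\mathrm{OPT}/k$. If it returns, the ratio is at least $1-c/k$. Otherwise, every element has marginal gain at most $\mu$ from then on.

Let $z=N-t$, and write $\Delta$ for the change of a quantity in one iteration of Line 3. Note that $\Delta t\le1$. If $z\le0$ the block is accepted, and if $z>\sqrt k$ it is rejected. Hence
$$-1\le z\le\sqrt k+8.\tag{7}$$
It follows that $t\le k$ throughout and that $k-t=O(\sqrt k)$ at termination.

Each iteration makes one query, and $1=(n/k)\rho\,\Delta t$. Since $\rho$ increases with $t$, the number of iterations is at most
$$\frac nk\int_0^k\rho\,dt=\Big(\frac12+4\ln\frac98+\frac1{64}\Big)n<0.987n.$$
Lines 1 and 2 add $0.002n+O(1)$ queries, so the total is at most $0.99n$.

We turn to the ratio. The choice of the rates $\rho_j$ is explained by the following inequality.

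**Lemma 5.** *Let $\theta>0$, $\tau\ge0$ and $0\le\kappa\le1/8$, and define*
$$\phi(m)=\sum_{j\in\{1,2,8\}}j\rho_j\,(m-j\tau+\kappa\theta)\,\mathbf 1[m\ge j\tau].$$
*If $0\le P\le k$ and the nonnegative numbers $m_1,\dots,m_{k-P}$ sum to at least $k\theta$, then*
$$k\tau+\sum_i\phi(m_i)\ge(k+P/8)\,\theta.$$

*Proof.* Each term of $\phi$ is nonnegative. Suppose first that $\tau\ge\theta$. Since $\phi(m)\ge\rho_1(m-\tau)$, the left side is at least
$$(1-\rho_1)k\tau+\rho_1k\theta+\rho_1P\tau\ge(k+\rho_1P)\theta,$$
and $\rho_1\ge8/9$.

Now let $\tau<\theta$. We check that the terms $j=1,2$ together contribute at least $m-\tau$ to $\phi(m)$.

- For $m<\tau$, this is immediate.
- For $\tau\le m<2\tau$, they contribute $(m-\tau+\kappa\theta)/(1+\kappa)$, which is at least $m-\tau$ because $\theta\ge m-\tau$.
- For $m\ge2\tau$, they contribute at least $m-\tau+\kappa(\theta-\tau)/(1+\kappa)$.

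So these terms alone make the left side at least $k\theta+P\tau$, which suffices if $\tau\ge\theta/8$. If $\tau<\theta/8$, the term $j=8$ contributes at least $(m-\theta)/8$ to $\phi(m)$, and these contributions sum to at least $P\theta/8$. $\square$

Fix an optimal set $O$ of size $k$, and put
$$D=\mathrm{OPT}-f(S),\qquad\theta=D/k,\qquad P=|S\cap O|.$$
If $D$ ever falls below $\mathrm{OPT}/e$, the run has succeeded. We therefore consider only iterations that begin with $D\ge\mathrm{OPT}/e$. In these, $\mu/\theta=O(1)$. Define the potential
$$\Psi=k\ln\frac{\mathrm{OPT}}D+(k-t)\Big(1+\frac P{8k}\Big).$$
At the start of Line 3 we have $f(S)\ge t\,\mathrm{OPT}/k$, so $\Psi\ge k$.

In one iteration, $f(S)$ increases by $\tau\Delta N+\sigma$, where $\sigma=(f(C\mid S)-j\tau)_+$. The first term of $\Psi$ increases by at least this amount divided by $\theta$. Therefore
$$\Delta\Psi\ge\frac\tau\theta\,\Delta z+(X-y\,\Delta t)-\frac{\Delta P}{8k},\tag{8}$$
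where
$$X=\frac\sigma\theta+\kappa\,\Delta P,\qquad y=1+\frac P{8k}-\frac\tau\theta.$$
The terms $\Delta P/(8k)$ sum to at most $1/8$. We bound the other two terms in turn.

**Lemma 6.** *On every run, $\sum(\tau/\theta)\,\Delta z\ge-O(\sqrt k)$.*

*Proof.* We have $\tau/\theta=\omega z_+/\sqrt k$, where $\omega=\mu/\theta$ is positive, nondecreasing and $O(1)$. Also,
$$2z_+\Delta z\ge\Delta(z_+^2)-(\Delta z)^2.$$
By (7), $0\le z_+^2=O(k)$, so summation by parts gives $\sum\omega\,\Delta(z_+^2)\ge-O(k)$. Finally, $\sum(\Delta z)^2\le\sum(8\Delta N+\Delta t)\le9k$. $\square$

**Lemma 7.** *If $\ln(1/\delta)\le k$, then with probability at least $1-\delta$,*
$$\sum(X-y\,\Delta t)\ge-O\Big(\sqrt{k\ln(1/\delta)}+\frac{k^2}n\Big).$$

*Proof.* Condition on the past, and put $m_o=f(o\mid S)$ for $o\in O\setminus S$. These $k-P$ numbers sum to at least $D=k\theta$.

Given $j$, consider the event that one draw equals $o$ and the others lie outside $O$. It has probability $(j/n)(1-k/n)^{j-1}$, and these events are disjoint for different $o$. If the event occurs and $m_o\ge j\tau$, then the block is accepted by monotonicity, and $X\ge(m_o-j\tau+\kappa\theta)/\theta$. Using $1/(\rho n)=\Delta t/k$ and Lemma 5, the conditional mean of $X$ satisfies
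$$\bar X\ge\Big(1-\frac kn\Big)^7\frac{\Delta t}{k\theta}\sum_{o\in O\setminus S}\phi(m_o)\ge\Big(1-\frac kn\Big)^7y_+\,\Delta t.$$

Moreover, $0\le X\le K$ for an absolute constant $K$. For $0<\lambda\le1$, the conditional mean of $e^{-\lambda X/K}$ is thus at most $\exp(-(\lambda-\lambda^2/2)\bar X/K)$. Markov's inequality for the resulting supermartingale shows that, with probability at least $1-\delta$,
$$\sum X\ge\Big(1-\frac\lambda2\Big)\sum\bar X-\frac{K\ln(1/\delta)}\lambda.$$
Since $\sum y_+\Delta t\le9k/8$, the choice $\lambda=\sqrt{\ln(1/\delta)/k}$ proves the lemma. $\square$

If $\ln(1/\delta)>k$, the theorem is vacuous. Otherwise, consider a run on which the conclusion of Lemma 7 holds and which ends with $D\ge\mathrm{OPT}/e$. Sum (8) over the iterations, apply Lemmas 6 and 7, and use $k-t=O(\sqrt k)$ at termination. This gives
$$\ln\frac{\mathrm{OPT}}D\ge1-O\Big(\sqrt{\frac{\ln(1/\delta)}k}+\frac kn\Big),$$
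which implies the stated ratio. $\blacksquare$

## 4 Conclusions

The ratio $1-1/e$ for SMCC can be guaranteed and certified on every run in expected linear time, although no deterministic algorithm attains it with linearly many queries. A guarantee that always holds costs at least $n-2k$ queries, while a high-probability guarantee of $1-1/e-o(1)$ can cost $0.99n$.

We leave two questions open. The first is to find the best constant in front of $n$ in either setting. The second is whether a zero-error algorithm with linear time can close the gap of $1/(6k)$ between our ratio $\alpha$ and the ratio $1-(1-1/k)^k$ of the greedy algorithm.
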